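\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\def\ep{\varepsilon}
\def\la{\lambda}
\def\si{\sigma}
\def\vs{\varsigma}
\def\bbe{\boldsymbol\beta}
\def\bga{\boldsymbol\gamma}
\def\bth{\boldsymbol\theta}
\def\bthh{\widehat{\boldsymbol\theta}}
\def\bx{\boldsymbol x}
\def\bz{\boldsymbol z}
\def\bc{\boldsymbol c}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cR{\mathcal R}
\def\Var{{\rm Var}}
\def\Reg{{\rm Reg}}
\def\pen{{\rm pen}}

\title{Distribution-Free Empirical Best Prediction\\ in Nested Error Regression Models with Variance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In small area estimation, giving up distributional assumptions usually means settling for linear predictors.
This article shows that a continuously varying variance function removes that restriction, even with one observation per area.
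We construct an explicit rule, the same for all random effect and error distributions, which turns any estimate of the conditional density of the data into a predictor.
If the true density has no deep valleys, the excess mean squared error over the best predictor is of the order of the squared Hellinger error of the estimate, up to logarithmic factors.
The resulting empirical best predictor attains the minimax rates, adaptively and up to logarithmic factors, over three families of models.
For normal or logistic errors the rate is nearly parametric, although the predictor is not told the error law.
On a H\"older scale it equals the rate for a known, least favorable error law, and it remains $m^{-1/2}$ for $m$ areas when neither density has any smoothness.
Continuous variation is essential: with one observation per area and a finite-valued variance function, the rate on that scale is at best logarithmic.
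We also estimate the conditional mean squared error.

\ \\
{\it keywords and phrases}:
best predictor; empirical Bayes; heteroscedastic variance; minimax regret; nested error regression; small area estimation; variance function
\end{abstract}

\section{Introduction}

Model-based small area estimation predicts a cluster-specific quantity from a few observations by pooling information over many clusters; see Rao and Molina (2015).
Its standard tools are the area-level model of Fay and Herriot (1979) and the nested error regression (NER) model of Battese, Harter and Fuller (1988).
The smallest mean squared error (MSE) is attained by the conditional expectation, called the best predictor (BP).
Under normality the BP is linear, and the empirical best linear unbiased predictor (EBLUP) converges to it as the number $m$ of clusters grows.
Whenever the BP is nonlinear, the EBLUP loses an amount of order one, which dominates the $O(m^{-1})$ terms studied in second-order MSE theory.

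Heteroscedastic NER (HNER) models were developed under normality by Jiang and Nguyen (2012) and Kubokawa, Sugasawa, Ghosh and Chaudhuri (2016).
Sugasawa and Kubokawa (2017) dispensed with normality and described the error variances by a variance function,
$$
y_{ij}=\bx_{ij}'\bbe+v_i+\ep_{ij},\qquad \Var(\ep_{ij})=\si^2(\bz_{ij}'\bga).
$$
They noted that the BP is unavailable when the distributions of $v_i$ and $\ep_{ij}$ are unspecified.
Like Hall and Maiti (2006), they therefore studied a linear predictor and its MSE.

Nonparametric empirical Bayes methods go beyond linearity by using other information about the errors.
If the errors are known to be normal, the BP can be learned at a nearly parametric rate (Jiang and Zhang, 2009; Jiang, 2020; Soloff, Guntuboyina and Sen, 2025).
Torres (2026) treats Tweedie-type formulas for other known error laws.
When normality holds only through averaging within clusters, the bound of Chen, Deb and Ignatiadis (2026) has an additional term inversely proportional to the cluster size.
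Methods for an unknown error law rely on replicates.
Examples are the deconvolution estimator of Li and Vuong (1998) and the method of Ignatiadis, Saha, Sun and Muralidharan (2023), which competes with a Bayes rule that holds one replicate out.

The purpose of this paper is to show that the variance function can take the place of both a known error law and replicates.
We assume that the standardized errors and the random effect have a law that does not depend on the covariates, and that the error scale has a continuous distribution.
The cluster size is fixed and may be one.
There are three main results.

\begin{itemize}
\item[(a)] Best prediction reduces to fitting the conditional density of the data (Theorem \ref{thm:main}).
The reduction is explicit and accepts any density estimator.
It allows arbitrary dependence among the random effect and the errors.
\item[(b)] For independent components, a single predictor attains the minimax rate, up to logarithmic factors, over several nonparametric classes (Theorems \ref{thm:rate} and \ref{thm:lower}).
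In two of the three families, knowing the error law would not improve the worst-case exponent.
\item[(c)] With one observation per cluster, polynomial rates on the H\"older scale are impossible if the variance function takes finitely many values (Theorem \ref{thm:finite}).
\end{itemize}

Our starting point is a known identity.
The model can be read as a random coefficient regression in which the error scale is the regressor and the standardized error is its coefficient.
The conditional mean of such a coefficient is a derivative of a conditional quantile (Gouri\'eroux, Laurent and Scaillet, 2000; Hoderlein and Mammen, 2007).
The closest earlier work is Gaillac (2024), who expresses the posterior means of random coefficients through the law of the observables and gives a rate-optimal estimator in that model.
The identity contains a derivative, and recovering the law of the coefficients from a bounded regressor is severely ill-posed (Gaillac and Gautier, 2022).
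The new point here is a stability inequality: on the densities that the model can generate, the derivative costs only logarithmic factors in Hellinger distance.
This lets us exploit the independence of $v_i$ and $\ep_{ij}$ and reach the rates for a known error law.

Section \ref{sec:model} describes the model and the identity.
Section \ref{sec:pred} constructs the predictor and evaluates its risk, and Section \ref{sec:lower} gives lower bounds.
Section \ref{sec:conc} concludes, and the Appendix contains all proofs.

\section{HNER Models and the Best Predictor}\label{sec:model}

\subsection{Model settings}

Consider $m$ independent and identically distributed clusters of a fixed size $n\ge1$,
\begin{equation}\label{model}
y_{ij}=\bx_{ij}'\bbe+v_i+\si_{ij}e_{ij},\qquad \si_{ij}^2=\si^2(\bz_{ij}'\bga),\qquad j=1,\ldots,n.
\end{equation}
Clusters of different sizes can be treated size by size.
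Write $\bth=(\bbe',\bga')'$.
The target is $\mu_i=\bc_i'\bbe+v_i$.
The covariates, including $\bc_i$, are random and independent of $(v_i,e_{i1},\ldots,e_{in})$.
We assume that $Ev_i=Ee_{ij}=0$, $Ev_i^2<\infty$ and $Ee_{ij}^2=1$, and that the errors have a joint density given $v_i$.
Independence among $v_i,e_{i1},\ldots,e_{in}$ is not assumed until Section \ref{sec:rate}.

Let $Z_i$ denote the responses and covariates of cluster $i$.
The BP is $\mu_i^B=\bc_i'\bbe+E[v_i|Z_i]$.
A predictor $\widehat\mu_i$ based on all the data is evaluated by its regret
$$
\Reg(\widehat\mu_i)=E(\widehat\mu_i-\mu_i)^2-E(\mu_i^B-\mu_i)^2=E(\widehat\mu_i-\mu_i^B)^2 .
$$

We now drop the index $i$ and put
$$
e=e_1,\qquad S=\si_1,\qquad U=y_1-\bx_1'\bbe=v+Se .
$$
For $n\ge2$, the other scales and observations are recorded in vectors $R$ and $W$, in one of two ways.
\begin{itemize}
\item[(I)] For unit-level variance covariates, $R_j=\si_j$ and $W_j=y_j-\bx_j'\bbe=v+R_je_j$, $j\ge2$.
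\item[(II)] For area-level variance covariates, $R_j=\si_j/\si_1$ and $W_j=(y_j-\bx_j'\bbe-U)/S=R_je_j-e$, $j\ge2$.
\end{itemize}
For $n=1$, both vectors are absent.
In every case $(v,e,W)$ is independent of $S$ given $R$.
Either coding may be used, provided that the following holds for some $c_0\ge2$.

\medskip\noindent{\bf Assumption (A)}
\begin{itemize}
\item[(A1)] $1/c_0\le\si_j\le c_0$ for all $j$.
\item[(A2)] Given $R=r$, the scale $S$ has a density $\pi(s|r)$.
There is a known point $s_0(r)$ such that
$$
\pi(s+\vs t\,|\,r)\ge\pi(s|r)/c_0\qquad\text{for all $s$ and }0\le t\le1/c_0,
$$
where $\vs=\vs(s,r)$ equals $1$ for $s\le s_0(r)$ and $-1$ otherwise.
\end{itemize}
Condition (A2) holds if the densities $\pi(\cdot|r)$ are unimodal, uniformly bounded, and uniformly bounded away from zero near $s_0(r)$.
They need not be known or smooth.
An example is the log-linear variance function with a nonzero slope and a uniformly distributed covariate, drawn either once per cluster or independently for each unit.

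\subsection{Identification}

Let $p(u,w|s,r)$ be the density of $(v+se,W)$ given $R=r$, and define
$$
\delta(u,w,s,r)=E[e\,|\,U=u,W=w,S=s,R=r],\qquad h=\delta p .
$$
Then $E[v|Z]=U-S\delta$, so it is enough to learn $\delta$.
The identity mentioned in the Introduction takes the following form.

\begin{prop}\label{prop:id}
Let $F(u,w|s,r)=\int_{-\infty}^up(t,w|s,r)dt$.
For $0<s<s'$ and almost all $(u,w)$,
$$
F(u,w|s',r)-F(u,w|s,r)=-\int_s^{s'}h(u,w|t,r)dt .
$$
Hence, under Assumption {\rm (A)} and with the derivative taken in the weak sense,
\begin{equation}\label{id}
E[v|Z]=U+S\,\frac{\partial_sF(U,W|S,R)}{p(U,W|S,R)} .
\end{equation}
\end{prop}

For $n=1$ and independent normal errors, $\partial_sF=s\,\partial_up$, and (\ref{id}) becomes Tweedie's formula.
An arbitrary estimate of $p$ cannot be inserted in (\ref{id}), since closeness of densities says nothing about their derivatives in $s$.
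We next replace (\ref{id}) by a stable formula.

\section{Empirical Best Prediction and Risk Evaluation}\label{sec:pred}

An integral without a differential is taken with respect to $du\,dw\,P(S\in ds,R\in dr)$.
We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and $[x]_M$ denotes the point of $[-M,M]$ nearest to $x$.

\subsection{A predictor based on a fitted density}

Suppose that $|e|\le M$.
As $s$ changes, the point $v+se$ moves at speed at most $M$.
A feature of $p$ of width $\rho$ in $u$ therefore changes appreciably only when $s$ moves by about $\rho/M$.
For that feature, integration in $u$ gains a factor $\rho$ and differentiation in $s$ loses a factor $M/\rho$.
We use this cancellation by differentiating each width with its own step.

Fix $M\ge1$ and an integer $L\ge2$.
Let $\kappa$ be the density of the average of $L+2$ independent uniform variables on $[1,2]$, and put
$$
\rho_j=2^{1-j}M,\qquad \ep_j=\frac{\rho_j}{8c_0ML^2},\qquad \Psi_j(t)=\int_{t/(2\rho_j)}^{t/\rho_j}\kappa(x)dx .
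$$
Then $0\le\Psi_j\le1$, and $\Psi_j$ vanishes outside $[\rho_j,4\rho_j]$.
The Lagrange weights for differentiation at $0$ with the nodes $0,1^2,\ldots,L^2$ are
$$
\ell_0=-\sum_{k=1}^Lk^{-2},\qquad \ell_k=\frac{2(-1)^{k-1}}{k^2}\,\frac{(L!)^2}{(L-k)!\,(L+k)!},\quad k=1,\ldots,L .
$$
They satisfy $\sum_k|\ell_k|\le3\sum_{k\ge1}k^{-2}<5$.
For a function $q\ge0$ with $\int q<\infty$, define
\begin{align*}
Q_{jk}^\pm q(u,w|s,r)&=\int_{\mathbb R}\Psi_j(t)\,q(u\mp t,w\,|\,s+\vs k^2\ep_j,r)\,dt,\\
T^\pm q&=\mp\vs\sum_{j=1}^L\sum_{k=0}^L\frac{\ell_k}{\ep_j}Q_{jk}^\pm q,\qquad
A^\pm q=\sum_{j=1}^L\sum_{k=0}^L\frac{|\ell_k|}{\ep_j}Q_{jk}^\pm q .
\end{align*}
The operator $T^+$ looks only to the left of $u$, and $T^-$ only to the right.
At each point we use the side with less fitted mass:
\begin{equation}\label{rule}
\delta_q=\begin{cases}[T^+q/q]_M&\text{if }A^+q\le A^-q,\\ [T^-q/q]_M&\text{otherwise,}\end{cases}
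\end{equation}
with $\delta_q=0$ where $q=0$.
The rule involves no distribution of $v$ or $e$, and $q$ need not come from the model.

\subsection{Bound on the regret}

Three features of the true distribution enter the bound.
With $X=|v|+c_0|e|$, the first two are
$$
\zeta(M)=E[X^21_{\{X>M\}}],\qquad \omega(t)=\sup_{|t'|\le t}\int|h(u+t',w|s,r)-h(u,w|s,r)| .
$$
For the third, let $p^\pm(u,w|s,r)=\operatorname{ess\,sup}_{t>0}\,p(u\mp t,w|s,r)$ and
$$
V(\Lambda)=\int p\,1\{\min(p^+,p^-)>\Lambda p\}.
$$
This is the probability of falling in a valley where the density rises by a factor larger than $\Lambda$ on both sides.

\begin{thm}\label{thm:main}
Under Assumption {\rm (A)}, there is a constant $C$ depending only on $c_0$ with the following property.
For all $L\ge2$, $M\ge1$, $\Lambda\ge1$ and every $q\ge0$ with $\int q<\infty$,
\begin{align}
\int(\delta_q-\delta)^2p&\le C\Big[\Lambda L^6\{M^2H^2(p,q)+\zeta(M)\}+M^2V(\Lambda)+{\rm Rem}\Big],\label{mainH}\\
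\int(\delta_q-\delta)^2p&\le C\Big[L^3\Big\{M^2\int|p-q|+\zeta(M)\Big\}+{\rm Rem}\Big],\label{mainTV}
\end{align}
where ${\rm Rem}=M\omega(2^{2-L}M)+2^{-L}M^2$.
The normalizations $Ev=Ee_j=0$ and $Ee_j^2=1$ are not needed.
\end{thm}

Suppose that the tails are exponential and that $\omega(t)=O(t^c)$ for some $c>0$, however small.
Taking $L$ and $M$ to be large multiples of $\log m$ then makes $\zeta(M)$ and Rem smaller than $m^{-2}$.
If also $V(\Lambda)=0$, the regret is at most of order $(\log m)^8\{H^2(p,q)+m^{-2}\}$.
Bounds of this kind underlie the theory for known normal errors (Jiang and Zhang, 2009), whereas here the error law is unspecified.
Inequality (\ref{mainTV}) requires no shape condition at all.

We have $V(\Lambda)=0$ for a fixed $\Lambda$, under both codings, in the following examples.
\begin{itemize}
\item[(a)] The joint density of $(v,e_1,\ldots,e_n)$ is within a constant factor of a log-concave density.
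By Pr\'ekopa's theorem on marginals the same is true of $p$, and a log-concave function is unimodal in $u$.
This includes any independent combination of normal, logistic, Laplace, uniform and centered $\chi^2_k$ $(k\ge2)$ components.
\item[(b)] The components are independent, $v$ has an arbitrary law on a bounded interval, and the error density is within a constant factor of the normal density.
As a function of $u$, $p$ is then within a constant factor of a normal location mixture.
The means of this mixture lie in an interval of bounded length, and its component variance is at least $1/(nc_0^2)$.
It is monotone on each side of that interval and varies by a bounded factor inside it.
\end{itemize}

\subsection{Rates of convergence}\label{sec:rate}

We now return to independent components and allow $\bth$ to be estimated.
Let $B$ be a constant.

\medskip\noindent{\bf Assumption (B)}
\begin{itemize}
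\item[(B1)] The variables $v,e_1,\ldots,e_n$ are independent, $v$ has law $G$, and each $e_j$ has density $f$.
Both $E\exp(|v|/B)$ and $E\exp(|e|/B)$ are at most $B$.
\item[(B2)] For all scales in $[1/c_0,c_0]$, $\min(p^+,p^-)\le Bp$ almost everywhere on $\{p>0\}$.
\item[(B3)] Either $\bth$ is known, or it lies in a known set $\Theta$ at every point of which (A) holds.
In the latter case, $\|\bx_j\|$ and $\|\bc\|$ are at most $B$, the map $\bga\mapsto\si(\bz_j'\bga)$ is $B$-Lipschitz on $\Theta$, and $\sqrt f$ is absolutely continuous with $\int_{\mathbb R}(1+x^2)\{(\sqrt f)'\}^2dx\le B$.
\end{itemize}

Let $\Pi_\la$ be the orthogonal projection of $L^2(\mathbb R)$ on the frequencies in $[-\la,\la]$, and let $\phi$ be the standard normal density.
We consider three families of pairs $(G,f)$ satisfying (B), each with a rate $\psi_m$.
\begin{itemize}
\item[$\cC_1(\alpha)$:] Here $\alpha\ge1$ and $\|\sqrt f-\Pi_\la\sqrt f\|_2^2\le B\la^{-2\alpha}$ for $\la\ge1$.
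The rate is $\psi_m=m^{-2\alpha/(2\alpha+1)}$.
\item[$\cC_2$:] Here $\|\sqrt f-\Pi_\la\sqrt f\|_2^2\le B\exp(-\la/B)$ for $\la\ge1$.
The rate is $\psi_m=m^{-1}$.
\item[$\cC_3(a,b)$:] Here $n=1$, $G$ has density $g=\phi u_1$, and $f=\phi u_2$, where $1/B\le u_1,u_2\le B$.
The H\"older norms of $u_1$ and $u_2$, of orders $a\ge0$ and $b\ge0$, are at most $B$; order zero means boundedness only.
The rate is $\psi_m=m^{-(2a+2b+1)/(2a+2b+2)}$.
\end{itemize}
In the first two families, $G$ may be discrete.
Normal and logistic errors satisfy the condition of $\cC_2$.
Laplace and centered $\chi^2_5$ errors satisfy those of $\cC_1(3/2)$ and $\cC_1(5/4)$, respectively.

The predictor for cluster $i$ is computed in three steps, with $L=M=\lceil\log^2m\rceil$.

\medskip\noindent{\it Step 1.}
Split the other clusters into two halves.
From the first half compute an estimator $\bthh\in\Theta$, or put $\bthh=\bth$ if it is known.
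Form the residuals $y_j^\circ=y_j-\bx_j'\widehat\bbe$, the scales $\si_j$ and the variables $(U,W,S,R)$ with $\bthh$ in place of $\bth$.

\medskip\noindent{\it Step 2.}
For $K=1,\ldots,m$, let $\mathcal G_K$ be a minimal $2^{-L}$-net, in the uniform norm on $[-M,M]$, of the polynomials of degree at most $K$ bounded there by $m^3$.
Define $\mathcal F_K$ in the same way on $[-2c_0M,2c_0M]$.
Each pair $(\tilde g,\tilde f)\in\mathcal G_K\times\mathcal F_K$ gives a candidate conditional density $q$ proportional to
\begin{equation}\label{cand}
1\{\max_j|y_j^\circ|\le M\}\,\bigg(\int_{-M}^M\prod_{j=1}^n\frac1{\si_j}\tilde f\Big(\frac{y_j^\circ-v}{\si_j}\Big)\tilde g(v)\,dv\bigg)_+ .
\end{equation}
The uniform density on the cube is used for scales at which (\ref{cand}) has integral zero.
Put $\pen(q)=K+\log(|\mathcal G_K||\mathcal F_K|)$.
Then $\sum_q\exp\{-\pen(q)\}\le1$, and a volume comparison gives $\pen(q)\le CKL$.
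Summing over the second half of the clusters, with $0/0=0$, let
$$
\Upsilon(q,q')=\sum_l\frac{\sqrt{q'}-\sqrt q}{\sqrt{q'}+\sqrt q}(Z_l).
$$
Choose $\widehat q$ to minimize
\begin{equation}\label{crit}
\max_{q'}\{\Upsilon(q,q')-32\,\pen(q')\}+32\,\pen(q).
\end{equation}
This is a $\rho$-estimator in the sense of Baraud and Birg\'e (2018).

\medskip\noindent{\it Step 3.}
Express $\widehat q$ as a density of $(U,W)$.
The empirical best predictor is
\begin{equation}\label{ebp}
\widehat\mu_i=\bc_i'\widehat\bbe+\widehat v(Z_i),\qquad \widehat v=[U-S\delta_{\widehat q}]_M .
\end{equation}
It does not depend on the class or on $\alpha$, $a$, $b$ or $B$.

\begin{thm}\label{thm:rate}
Under Assumptions {\rm (A)} and {\rm (B)}, the predictor $(\ref{ebp})$ satisfies
$$
\Reg(\widehat\mu_i)\le C(\log m)^{22}\big\{\psi_m+E\|\bthh-\bth\|^2\big\}
$$
for large $m$, uniformly over each of $\cC_1(\alpha)$, $\cC_2$ and $\cC_3(a,b)$.
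\end{thm}

The power of the logarithm has not been optimized.
Any estimator of $\bth$ with mean squared error $O(m^{-1})$ leaves the rate unchanged.
For $n\ge2$, Sugasawa and Kubokawa (2017) give $\sqrt m$-consistent moment estimators that need no distributional assumptions.

\subsection{Estimator of the conditional MSE}

Given all the data, the MSE of $\widehat\mu_i$ is $\Var(v_i|Z_i)+(\widehat\mu_i-\mu_i^B)^2$.
Theorem \ref{thm:rate} controls the second term.
The first is estimated by applying (\ref{rule}) once more, to a tilted density.
Put
$$
q^*=\widehat q\,\{1+\widehat v/(2M)\},\qquad v^*=[U-S\delta_{q^*}]_M,
$$
and let $\widehat{\rm mse}$ be the projection of $(2M+\widehat v)(v^*-\widehat v)$ on $[0,M^2]$.

\begin{cor}\label{cor:mse}
Under the conditions of Theorem $\ref{thm:rate}$,
$$
E\big\{\widehat{\rm mse}(Z_i)-\Var(v_i|Z_i)\big\}^2\le C(\log m)^{38}\big\{\psi_m+E\|\bthh-\bth\|^2\big\}.
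$$
\end{cor}

\section{Minimax Lower Bounds}\label{sec:lower}

In this section $\bth$ is known, $B$ and $m$ are sufficiently large, and $c>0$ does not depend on $m$.
The minimax regret over a class is $\inf_{\widehat\mu_i}\sup\Reg(\widehat\mu_i)$, where the infimum is over all predictors.

\begin{thm}\label{thm:lower}
For every design satisfying Assumption {\rm (A)}, the minimax regret over each of $\cC_1(\alpha)$, $\cC_2$ and $\cC_3(a,b)$ is at least $c\psi_m$.
For $\cC_2$, this remains true when the errors are known to be normal.
For $\cC_3(a,b)$, it remains true when $f$ is known and equal to a suitable density in the class, which may depend on $m$.
\end{thm}

Thus every exponent in Theorem \ref{thm:rate} is optimal.

Sugasawa and Kubokawa (2017) consider log-linear variance functions as well as variances that are constant within finitely many groups of areas.
Their theory for the EBLUP is the same in both cases.
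For best prediction the two cases are very different.

\begin{thm}\label{thm:finite}
Let $n=1$, and suppose that $S$ takes finitely many positive values.
Then the minimax regret over $\cC_3(a,b)$ is at least $c(\log m)^{-(a+b)}$.
\end{thm}

In particular, no predictor is uniformly consistent over $\cC_3(0,0)$ when the variances are grouped.
With a continuous variance function, the rate over the same class is $m^{-1/2}$ up to logarithmic factors.

The last result shows that, in the generality of Theorem \ref{thm:main}, the valley term cannot be removed from (\ref{mainH}) and the first power in (\ref{mainTV}) cannot be raised.

\begin{prop}\label{prop:valley}
Let $n=1$, and let Assumption {\rm (A)} hold.
For each $m$ there are two joint densities of $(v,e)$ whose observable densities are at squared Hellinger distance $O(m^{-1})$, while every predictor has regret at least $cm^{-1/2}$ under one of them.
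They are supported in a fixed compact set, and their derivatives of each order are bounded uniformly in $m$.
\end{prop}

\section{Concluding Remarks}\label{sec:conc}

Variance functions are usually introduced to correct the weights of a linear predictor.
We have shown that a continuous variance function carries enough information to learn the best predictor at minimax rates, up to logarithmic factors, without replicates and without a known error law.

The main structural assumption is that the covariates affect the errors only through their scale and do not affect the law of the random effect.
This is stronger than specifying variances alone.
Our risk bounds are averaged over random covariates.
Rule (\ref{rule}) involves only one-dimensional integrals, but the search in Step 2 is a theoretical device.
By Theorem \ref{thm:main}, it can be replaced by any practical density estimator with a Hellinger guarantee.
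We have not determined the exact logarithmic factors, and the estimator in Corollary \ref{cor:mse} is not claimed to be second-order unbiased.

\vspace{0.8cm}
\begin{center}{\bf Appendix}\end{center}

The letters $c$ and $C$ denote positive constants that may change from line to line.
For a function $k$ in a Fourier argument, $\hat k(t)=\int_{\mathbb R}\exp({\rm i}tx)k(x)dx$, and similarly in two variables.

\vspace{0.4cm}\noindent
{\bf A.1. Proof of Proposition \ref{prop:id}.}\ \
Fix $r$.
For a smooth, compactly supported $\chi$, put $\bar\chi(u,w)=\int_u^\infty\chi(t,w)dt$.
By Fubini's theorem, $E\bar\chi(v+se,W)=\iint\chi F(\cdot|s,r)\,du\,dw$.
Since $E|e|<\infty$, the left side has the bounded derivative
$$
-E[e\chi(v+se,W)]=-\iint\chi h(\cdot|s,r)\,du\,dw
$$
with respect to $s$.
Integrating from $s$ to $s'$ proves the result.

\vspace{0.4cm}\noindent
{\bf A.2. Proof of Theorem \ref{thm:main}.}\ \
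Let $\cE=\{X\le M\}$.
On $\cE$ we have $|e|\le M$ and $|U|\le M$.
Each of $M^2P(\cE^c)$, $ME[|e|1_{\cE^c}]$ and $E[e^21_{\cE^c}]$ is at most $\zeta(M)$.
Put
$$
p_0=p\,P(\cE|U,W,S,R),\qquad \delta_0=E[e1_\cE|U,W,S,R],\qquad h_0=\delta_0p,
$$
so that $0\le p_0\le p$ and $|\delta_0|\le M$.
Let $E_w[\cdot]$ denote $E[\,\cdot\,1_\cE|W=w,R=r]$ multiplied by the density of $W$ given $R=r$.
This functional does not depend on $s$, and for bounded $\chi$,
\begin{equation}\label{fibre}
\int_{\mathbb R}\chi(u)p_0\,du=E_w[\chi(v+se)],\qquad \int_{\mathbb R}\chi(u)h_0\,du=E_w[e\chi(v+se)].
\end{equation}

We first establish three properties of the operators:
\begin{gather}
\int A^\pm q\le CML^3\int q\quad\text{for every }q\ge0,\label{P1}\\
A^\pm p_0\le CML^3p^\pm,\label{P2}\\
M\int_{|u|\le M}|T^\pm p_0-h_0|\le2\,{\rm Rem}+2\zeta(M).\label{P3}
\end{gather}

For (\ref{P1}), note that $k^2\ep_j\le1/c_0$, and that $s\mapsto s+\vs k^2\ep_j$ is a translation on each of two half-lines.
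Condition (A2) and $\int_{\mathbb R}\Psi_j\,dt\le3\rho_j$ give $\int Q_{jk}^\pm q\le6c_0\rho_j\int q$.
Summing with $\rho_j/\ep_j=8c_0ML^2$ and $\sum_k|\ell_k|<5$ proves (\ref{P1}).

For (\ref{P2}), let $s'=s+\vs k^2\ep_j$.
On $\cE$ we have $|(s'-s)e|\le\rho_j/8$.
By (\ref{fibre}),
$$
Q_{jk}^\pm p_0=E_w[\Psi_j(\pm(u-v-s'e))]\le E_w[1\{0<\pm(u-v-se)\le5\rho_j\}]\le5\rho_jp^\pm(u,w|s,r).
$$
Summing proves (\ref{P2}).

For (\ref{P3}), fix $(v,e)$ with $|e|\le M$, and put $\chi(s)=\Psi_j(\pm(u-v-se))$.
The density $\kappa$ is a convolution of $L+2$ uniform densities, each having a derivative of total mass $2(L+2)\le4L$.
Hence $\Psi_j$ has $L+1$ continuous derivatives and $\|\Psi_j^{(L+1)}\|_1\le2(4L/\rho_j)^L$.
The error of Lagrange differentiation is
$$
\chi'(s)-\frac{\vs}{\ep_j}\sum_{k=0}^L\ell_k\chi(s+\vs k^2\ep_j)
=\chi[s,s,s+\vs\ep_j,\ldots,s+\vs L^2\ep_j]\prod_{k=1}^L(-\vs k^2\ep_j).
$$
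By the Hermite--Genocchi formula, the divided difference is an average of $\chi^{(L+1)}/(L+1)!$ under a probability measure depending only on the nodes.
The $L^1(du)$ norm of the error is therefore at most
$$
2M^{L+1}\Big(\frac{4L}{\rho_j}\Big)^L\frac{(L!)^2\ep_j^L}{(L+1)!}
\le\frac{2M}{L+1}\Big(\frac{4L^2M\ep_j}{\rho_j}\Big)^L\le\frac{2M\,2^{-L}}{L+1}.
$$
We have $\chi'(s)=\mp e\Psi_j'(\pm(u-v-se))$ and $\sum_{j=1}^L\Psi_j'=\kappa_L-\kappa_0$, where $\kappa_j(t)=\kappa(t/\rho_j)/\rho_j$.
Applying $E_w$ and summing over $j$ gives
$$
\int\Big|T^\pm p_0-\int_{\mathbb R}\{\kappa_L(t)-\kappa_0(t)\}h_0(u\mp t,w|s,r)dt\Big|\le2M\,2^{-L}.
$$
The $\kappa_0$ term vanishes for $|u|\le M$, because $\kappa_0$ is supported in $[2M,4M]$ and $h_0$ in $|u|\le M$.
The $\kappa_L$ term is within $\omega(2\rho_L)+2\int|h-h_0|$ of $h_0$ in $L^1$.
Since $\int|h-h_0|\le\zeta(M)/M$, this proves (\ref{P3}).

We now bound the loss.
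Jensen's inequality gives $\int(\delta-\delta_0)^2p\le\zeta(M)$, so it suffices to treat $\Delta=|\delta_q-\delta_0|\le2M$.
The region $|u|>M$ contributes at most $4M^2P(\cE^c)\le4\zeta(M)$.
At a given point, let $T$ and $A$ be the operators on the side selected in (\ref{rule}).
Put $\eta=\sum_\pm|T^\pm p_0-h_0|$.
Truncation to $[-M,M]$ does not increase the distance to $\delta_0$, so
$$
q\Delta\le|Tq-\delta_0q|\le|Tq-h_0|+M|p-q|.
$$
Since $p\Delta\le q\Delta+2M|p-q|$, we obtain
\begin{equation}\label{point}
p\Delta^2\le\Delta\{A|q-p_0|+\eta+3M|p-q|\}.
\end{equation}
Bounding $\Delta$ by $2M$ and using (\ref{P1}) and (\ref{P3}) proves (\ref{mainTV}).

For (\ref{mainH}), put
$$
d_0=(\sqrt q-\sqrt{p_0})^2,\quad d_1=(\sqrt q-\sqrt p)^2,\quad D=A^+d_0+A^-d_0,\quad a_0=\min_\pm A^\pm p_0 .
$$
Since $q\le2p_0+2d_0$, the choice of side guarantees that $Aq=\min_\pm A^\pm q\le2a_0+2D$.
The inequality $|q-p_0|\le d_0+2\sqrt{d_0q}$ and the Cauchy--Schwarz inequality for the positive operator $A$ give
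$$
A|q-p_0|\le D+2\sqrt{D\,Aq}\le4D+3\sqrt{Da_0}.
$$
Similarly, $|p-q|\le d_1+2\sqrt{d_1p}$.
Where $\min_\pm p^\pm\le\Lambda p$, property (\ref{P2}) gives $a_0\le CML^3\Lambda p$, and (\ref{point}) becomes
$$
p\Delta^2\le2M(4D+\eta+3Md_1)+\Delta\sqrt p\,\big(C\sqrt{ML^3\Lambda D}+6M\sqrt{d_1}\big).
$$
Solving this quadratic inequality yields
$$
p\Delta^2\le C(ML^3\Lambda D+M^2d_1+M\eta).
$$
By (\ref{P1}) and $H^2(p,p_0)\le P(\cE^c)$, we have $\int D\le CML^3\{H^2(p,q)+P(\cE^c)\}$.
The term in $\eta$ is bounded by (\ref{P3}), and the remaining points contribute at most $4M^2V(\Lambda)$.
This proves (\ref{mainH}).

\vspace{0.4cm}\noindent
{\bf A.3. An averaging inequality.}\ \
Let $n=1$, and let $\phi_s$ be the $N(0,1+s^2)$ density.
For independent standard normal variables $N_1$ and $N_2$, define
$$
\cR k(u,s)=E[k(N_1,N_2)\,|\,N_1+sN_2=u].
$$
In $\cC_3(a,b)$ we have $p=\phi_s\cR(u_1\otimes u_2)$, and hence $B^{-2}\phi_s\le p\le B^2\phi_s$.

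Rotate the plane so that its axes are along $(1,s)$ and $(s,-1)$.
Then $\cR k$ is the integral of $k$ against $\phi$ in the second coordinate.
For $k\in L^2(\mathbb R^2)$, Plancherel's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{avg}
\int(\cR k)^2\le C\iint|\hat k(t,t')|^2J(t,t')\,dt\,dt',\qquad
J(t,t')=\int_{\mathbb R}\exp\Big\{-\frac{(st-t')^2}{2(1+s^2)}\Big\}\pi(s)ds .
\end{equation}
Integrating the inequality in (A2) over $t$ shows that $\pi\le c_0^2$.
Together with (A1), this gives
\begin{equation}\label{J}
\begin{split}
J(t,t')&\le C/|t|,\\
J(t,t')&\le\exp(-c\la^2)\quad\text{if }\max(|t|,|t'|)\ge\la\text{ and }\min(|t|,|t'|)\le\la/(2c_0).
\end{split}
\end{equation}
The gain of $1/|t|$ is the mechanism of the velocity averaging lemma of Golse, Lions, Perthame and Sentis (1988).

\vspace{0.4cm}\noindent
{\bf A.4. Proof of Theorem \ref{thm:rate}.}\ \
Call a quantity negligible if it is $O(m^{-k})$ for every $k$, uniformly over the class and the value of $\bthh$.
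Both $2^{-L}$ and $\zeta(M)$ are negligible.
We condition on the first half of the data.
Let $P$ and $P'$ be the laws of $(Z,v)$ under $(\bth,G,f)$ and $(\bthh,G,f)$, respectively.
By (B3), the location-scale family of $f$ is Lipschitz in Hellinger distance, so
\begin{equation}\label{PP}
H^2(P,P')\le C\|\bthh-\bth\|^2 .
\end{equation}
In this proof, $p$, $h$ and $\delta$ refer to $P'$.

\medskip\noindent{\it (i) Selection.}
We include the argument of Baraud and Birg\'e (2018) in the form needed here.
In this part, integrals are over the responses and the law of all the covariates.
Let $\bar p$ be the conditional density under $P$, let $H_q=H(\bar p,q)$, and let $N$ be the size of the second half.
Write $t$ for a summand of $\Upsilon(q,q')$, and put $k=(\sqrt q+\sqrt{q'})/2$.
Then $|t|\le1$, $2tk=\sqrt{q'}-\sqrt q$ and $\int tk^2=0$.
Therefore
\begin{align*}
Et&=\int t(\sqrt{\bar p}-k)^2+\tfrac12(H_q^2-H_{q'}^2)
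\le\tfrac14(H_q+H_{q'})^2+\tfrac12(H_q^2-H_{q'}^2)\le\tfrac54H_q^2-\tfrac18H_{q'}^2,\\
Et^2&\le2\int t^2k^2+2\int(\sqrt{\bar p}-k)^2\le2(H_q^2+H_{q'}^2).
\end{align*}
Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, it follows that
$$
E\exp(t/32)\le\exp\{(2H_q^2-H_{q'}^2/16)/32\}.
$$
Fix $q$.
By Markov's inequality and a union bound, with probability at least $1-\exp(-x)$,
$$
\Upsilon(q,q')\le2NH_q^2-NH_{q'}^2/16+32\{\pen(q')+x\}\quad\text{for all }q'.
$$
On this event, criterion (\ref{crit}) at $q$ is at most $2NH_q^2+32\{\pen(q)+x\}$.
By the antisymmetry of $\Upsilon$, its value at $\widehat q$ is at least $NH_{\widehat q}^2/16-2NH_q^2-32\{\pen(q)+x\}$.
Compare these two values and integrate over $x$.
The triangle inequality and (\ref{PP}) then give
\begin{equation}\label{sel}
EH^2(p,\widehat q)\le C\min_q\{H^2(p,q)+\pen(q)/m\}+C\|\bthh-\bth\|^2 .
\end{equation}

\medskip\noindent{\it (ii) Approximation.}
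We use moment matching, as Ghosal and van der Vaart (2001) do for normal mixtures.
Let $1\le\la\le\sqrt m$, and let $G^\circ$ be a signed measure on $[-M,M]$ of total variation at most $m$.
Suppose that, on $[-2c_0M,2c_0M]$, a function $f^\circ$ is bounded by $m$ and lies within a negligible uniform distance of a polynomial $\tilde f$ of degree $k\le C(\la+L)L$.
Let $p^\circ$ be (\ref{cand}) computed with $G^\circ$ and $f^\circ$.

Put $K=nk$, and let $\tilde g$ be the Legendre expansion of $G^\circ$ on $[-M,M]$ up to degree $K$.
Then $|\tilde g|\le(K+1)^2m/(2M)\le m^3$.
The measures $\tilde g(v)dv$ and $G^\circ$ give the same integral to $\prod_j\tilde f((y_j^\circ-v)/\si_j)$, which is a polynomial in $v$ of degree at most $K$.
Rounding $\tilde g$ and $\tilde f$ to the nets thus gives a function (\ref{cand}) within a negligible uniform distance of $p^\circ$.
We have $(\sqrt x-\sqrt y)^2\le|x-y|$, and normalization at most doubles the Hellinger distance to a density.
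Hence
\begin{equation}\label{app}
\min_q\{H^2(p,q)+\pen(q)/m\}\le C\{H^2(p,p^\circ)+(\la+L)L^2/m\}.
\end{equation}

For $\chi\in L^2(\mathbb R)$, the $k$th derivative of $\Pi_\la\chi$ is bounded by $\la^{k+1/2}\|\chi\|_2$.
Its Taylor polynomial of degree $k=\lceil12c_0M\la\rceil$ therefore has error at most $\sqrt\la\,2^{-k}\|\chi\|_2$ on $[-2c_0M,2c_0M]$.
Similarly, $\phi$ has a Taylor polynomial of degree $O(L^2)$ with negligible error there.
These facts justify the following choices.

For $\cC_1(\alpha)$ and $\cC_2$, let $G^\circ$ be the restriction of $G$ to $[-M,M]$, and let $f^\circ=(\Pi_\la\sqrt f)^2$.
The effects of truncation are negligible.
Apply the reverse triangle inequality in $L^2(G^\circ)$ and then integrate over the responses.
This gives $H(p,p^\circ)\le n\|\sqrt f-\Pi_\la\sqrt f\|_2$ up to a negligible term.
We take $\la=m^{1/(2\alpha+1)}$ for $\cC_1(\alpha)$ and $\la=L$ for $\cC_2$.

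For $\cC_3(a,b)$, put $\la=m^{1/(2a+2b+2)}$.
Let $\tilde u_k=\chi u_k$, where $0\le\chi\le1$ is a smooth cutoff with bounded derivatives, equal to one on $[-M,M]$ and zero outside $[-M-1,M+1]$.
The H\"older conditions bound the $L^2$ moduli of smoothness of $\tilde u_1$ and $\tilde u_2$.
Thus $\|\tilde u_k\|_2^2\le CL$ and, for $t\ge1$,
$$
\|\tilde u_1-\Pi_t\tilde u_1\|_2^2\le CLt^{-2a},\qquad \|\tilde u_2-\Pi_t\tilde u_2\|_2^2\le CLt^{-2b}.
$$
Let $G^\circ$ have density $\phi\,\Pi_\la\tilde u_1$ on $[-M,M]$, let $f^\circ=\phi\,\Pi_\la\tilde u_2$, and put
$$
k=\tilde u_1\otimes\tilde u_2-\Pi_\la\tilde u_1\otimes\Pi_\la\tilde u_2 .
$$
The cutoffs have negligible effects because of the normal tails.
Since $(\sqrt p-\sqrt{x_+})^2\le(p-x)^2/p$ and $p\ge B^{-2}\phi_s$, we get $H^2(p,p^\circ)\le C\int(\cR k)^2$ up to a negligible term.
The transform $\hat k$ vanishes on $[-\la,\la]^2$, and elsewhere it is the product of the transforms of $\tilde u_1$ and $\tilde u_2$.
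By (\ref{J}), the part of (\ref{avg}) with $\min(|t|,|t'|)\le\la/(2c_0)$ is negligible.
The remaining part is at most $CL^2\la^{-2a-2b-1}$.

In all three cases, the right side of (\ref{app}) is at most $CL^3\psi_m$.

\medskip\noindent{\it (iii) The remainder.}
Let $|t|\le2^{2-L}M$.
Shifting $u$ by $t$ with $w$ fixed amounts to shifting $e_1$ by $t/\si_1$ under coding (I), and each $e_j$ by $t/\si_j$ under coding (II).
In $\cC_1(\alpha)$ and $\cC_2$, splitting at the frequency $|t|^{-1/2}$ gives $\|\sqrt f(\cdot+t)-\sqrt f\|_2^2\le C|t|$.
The Cauchy--Schwarz inequality and $Ee^2=1$ then give $\omega(|t|)\le C|t|^{1/2}$.

In $\cC_3(a,b)$, the Fourier transform of $h$ in $u$ is $-{\rm i}\hat g(x)\hat f'(sx)$.
Since $\int_{\mathbb R}|\hat f'(sx)|^2\pi(s)ds\le C/|x|$,
$$
\int\{h(u+t|s)-h(u|s)\}^2\le C\int_{\mathbb R}|\hat g(x)|^2\frac{\min(1,t^2x^2)}{|x|}dx\le C|t| .
$$
Also $|h|\le C\exp(-|u|)$, so $\omega(|t|)\le C(L|t|)^{1/2}+C\exp(-L)$.
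Thus Rem is negligible in all three classes.

\medskip\noindent{\it (iv) Conclusion.}
Condition also on the second half, and put $\bar v=[v]_M$.
Apply (\ref{mainH}) under $P'$ with $\Lambda=B$.
Up to a negligible term,
\begin{equation}\label{ideal}
E_{P'}\{\widehat v-E_{P'}[\bar v|Z]\}^2\le CL^8H^2(p,\widehat q).
\end{equation}
To pass to $P$, let $D=\widehat v-E_P[\bar v|Z]$ and $D'=\widehat v-E_{P'}[\bar v|Z]$, with versions bounded by $2M$.
Write $H=H(P,P')$, and let $\|\cdot\|$ and $\|\cdot\|'$ be the $L^2$ norms under the two laws.
We have
$$
E_P[D(\widehat v-\bar v)]=\|D\|^2,\qquad E_{P'}[D(\widehat v-\bar v)]=E_{P'}[DD'].
$$
By the Cauchy--Schwarz inequality, these two expectations differ by at most $2MH(\|D\|+\|D\|')$.
Moreover, $\|D\|'\le\|D\|+2MH$.
Consequently,
$$
\|D\|^2\le(\|D\|+2MH)\|D'\|'+4MH(\|D\|+MH),
$$
which implies
\begin{equation}\label{transfer}
\|D\|\le C(\|D'\|'+MH).
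\end{equation}
The $L^2$ norm of $v-\bar v$ is negligible, and $|\bc'(\widehat\bbe-\bbe)|\le B\|\bthh-\bth\|$.
Combining (\ref{PP})--(\ref{transfer}) gives
$$
\Reg(\widehat\mu_i)\le CL^{11}\{\psi_m+E\|\bthh-\bth\|^2\},
$$
as required.

\vspace{0.4cm}\noindent
{\bf A.5. Proof of Corollary \ref{cor:mse}.}\ \
We use the notation of A.4 and omit negligible terms.
Let $m_1$ and $m_2$ be the conditional mean and variance of $\bar v$ given $Z$ under $P'$.
Let $P^*$ be obtained from $P'$ by multiplying $G$ by $1+\bar v/(2M)\in[1/2,3/2]$ and normalizing.
Since $Ev=0$, the normalizing constant differs negligibly from one.

The observable density $p^*$ of $P^*$ is proportional to $p\{1+m_1/(2M)\}$, so it has $V(3B)=0$.
The bounds in A.4(iii) also hold for $P^*$.
Indeed, $f$ is unchanged, and the only property of $G$ used there was $g\le C\phi$ in $\cC_3(a,b)$.
By (\ref{ideal}),
$$
H^2(p^*,q^*)\le CH^2(p,\widehat q)+CM^{-2}E_{P'}(\widehat v-m_1)^2\le CL^6H^2(p,\widehat q).
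$$
Bayes' formula gives
$$
m_1^*:=E_{P^*}[\bar v|Z]=m_1+\frac{m_2}{2M+m_1}.
$$
Applying (\ref{mainH}) under $P^*$ and using $p\le Cp^*$ yields $E_{P'}(v^*-m_1^*)^2\le CL^{14}H^2(p,\widehat q)$.
Hence
$$
E_{P'}(\widehat{\rm mse}-m_2)^2\le CL^{16}H^2(p,\widehat q).
$$

As $|\widehat{\rm mse}-m_2|\le M^2$, replacing $P'$ by $P$ adds at most $M^2H$ to its $L^2$ norm.
The proof of (\ref{transfer}) applies to any variable bounded by $M$ and any predictor of it bounded by $M$.
Apply it to $\bar v$ and $\bar v^2/M$, predicted by their conditional means under $P'$.
This gives $\|m_2-\Var_P(\bar v|Z)\|\le CM^2H$.
Finally, $\|\Var_P(\bar v|Z)-\Var_P(v|Z)\|$ is negligible by (B1).
The result follows from (\ref{PP})--(\ref{app}).

\vspace{0.4cm}\noindent
{\bf A.6. Proof of Theorem \ref{thm:lower}.}\ \
Given the other clusters, a predictor is an estimator of the function $E[v|Z]$.
We use the following facts (Tsybakov, 2009, Theorems 2.2 and 2.5 and Lemma 2.9).
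Suppose that $J+1$ models have targets at mutual distances at least $\Delta$ in a fixed pseudometric.
Then the minimax squared distance is at least $c\Delta^2$ in either of two cases:
$J=1$ and the Kullback--Leibler (KL) divergence between the sample laws is bounded by a constant;
or $J\ge2$ and all these divergences are at most $(\log J)/16$.
Also, for $K\ge8$, the cube $\{0,1\}^K$ contains at least $2^{K/8}+1$ points at mutual Hamming distances at least $K/8$.
Below, $\xi\ne\xi'$ range over such a set, and $\epsilon>0$ is a small constant.

\medskip\noindent{\it The class $\cC_2$.}
Take $f=\phi$ and $G=N(0,\tau^2)$, with $\tau^2\in\{1,1+m^{-1/2}\}$.
The KL divergence between the samples is bounded.
On a bounded set of residuals, where both densities are bounded below, the two linear best predictors are at squared $L^2$ distance at least $c/m$.

\medskip\noindent{\it The class $\cC_1(\alpha)$.}
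Let $G$ be uniform on $\{-1,1\}$, and put $\la=m^{1/(2\alpha+1)}$ and $K=\lfloor\la/c_0\rfloor$.
Choose a smooth $\chi\ne0$ supported in $(0,1)$ and orthogonal to $1,x,x^2$.
Put
$$
f_\xi(x)=\phi(x)+\epsilon\la^{-\alpha}\sum_{k=0}^{K-1}\xi_k\chi(\la x-k).
$$
The function $\sqrt{f_\xi}-\sqrt\phi$ is supported in $[0,1/c_0]$ and has bounded H\"older norm of order $\alpha$.
Condition (B2) holds by example (b) of Section 3.2.
Thus these models belong to the class, and their observable densities are within a constant factor of one another.
The KL divergences per cluster are at most $C\epsilon^2\la^{-2\alpha}$, even if $v$ is observed.

Consider the region where $(y_1^\circ-1)/\si_1\in[0,1/c_0]$ and $y_j^\circ\in[-3,-2]$ for $j\ge2$.
There the posterior odds of $v=1$ equal $f_\xi((y_1^\circ-1)/\si_1)$ times a factor that is free of $\xi$ and bounded away from zero and infinity.
The best predictors are therefore at squared distance at least $c\|f_\xi-f_{\xi'}\|_2^2\ge c\epsilon^2\la^{-2\alpha}$.
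Since $m\la^{-2\alpha}=\la$, the bound follows for small $\epsilon$.

\medskip\noindent{\it The class $\cC_3(a,b)$.}
By (A1), $\pi(s)\ge1/c_0$ at some point.
By (A2), $\pi\ge c_0^{-2}$ on an interval $I$ of length $1/c_0$.
Let $s_*$ be its midpoint.
Put $\la=\lceil m^{1/(2a+2b+2)}\rceil$ and $K=\lfloor c_1\la\rfloor$, where $c_1<1/4$ is so small that $(s_*\la+x)/t\in I$ whenever $|t-\la|\le2K$ and $|x|\le1$.
Define
$$
F_\xi(v)=\sum_{k=0}^{K-1}\xi_k\bigg\{\frac{\sin(Kv/2-\pi k)}{K\sin(v/2-\pi k/K)}\bigg\}^2,
$$
where $\pi$ is here the number.
These Fej\'er kernels sum to one, so $0\le F_\xi\le1$.
The degree of $F_\xi$ is less than $K$, and its $j$th Fourier coefficient is $(1-|j|/K)K^{-1}\sum_k\xi_k\exp(-2\pi{\rm i}jk/K)$.
By Parseval's identity, the mean square of $F_\xi-F_{\xi'}$ over a period is at least $(2K)^{-1}\sum_k(\xi_k-\xi_k')^2\ge1/16$.

Set
\begin{align*}
g_\xi(v)&=\phi(v)+\epsilon\la^{-a}\phi(v)^2F_\xi(v)\cos(\la v),\\
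f(e)&=\phi(e)+\epsilon\la^{-b}\phi(e)^2\cos(s_*\la e).
\end{align*}
The density $f$ is the same in all the models.
The moments of orders $0$, $1$ and $2$ of the perturbations are $O(\exp(-c\la^2))$.
We cancel them exactly by subtracting combinations of three fixed smooth, compactly supported functions.
The coefficients are $O(\exp(-c\la^2))$, and we omit errors of this size below.
Bernstein's inequality for trigonometric polynomials shows that the models belong to $\cC_3(a,b)$.

Put $D=g_\xi-g_{\xi'}$, $\dot p=p_\xi-p_{\xi'}$ and $\dot h=h_\xi-h_{\xi'}$.
Both $\|D\|_2^2$ and $\|D/\phi\|_2^2$ are of exact order $\epsilon^2\la^{-2a}$.
Apart from exponentially small tails, the Fourier transforms of $D$ and $D/\phi$ are carried by $||t|-\la|\le2K$.
We have
$$
\dot p/\phi_s=\cR\{(D/\phi)\otimes1\}+\cR\{(D/\phi)\otimes(f/\phi-1)\}.
$$
The first term is a rescaled convolution of $D/\phi$ with a normal density of variance $s^2/(1+s^2)$, so its $L^2$ norm is exponentially small.
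Applying (\ref{avg}) and (\ref{J}) to the second term gives
\begin{equation}\label{KL}
\int(\dot p/\phi_s)^2\le C\epsilon^4\la^{-2a-2b-1}.
\end{equation}
The KL divergences between the samples are thus at most $C\epsilon^4\la$, which is small enough when $\epsilon$ is small.

It remains to separate the best predictors.
Let $\delta^N=su/(1+s^2)$.
The joint density of $(v,e)$ is the standard normal one multiplied by $1+O(\epsilon)$, so $|\delta_{\xi'}-\delta^N|\le C\epsilon$.
Write
\begin{equation}\label{sep}
p_\xi(\delta_\xi-\delta_{\xi'})=(\dot h-\delta^N\dot p)-(\delta_{\xi'}-\delta^N)\dot p .
\end{equation}
By (\ref{KL}), the last term has squared $L^2$ norm at most $C\epsilon^6\la^{-2a-2b-1}$.
On the line $v+se=u$ we have $e-\delta^N=(e-sv)/(1+s^2)$.
The Fourier transform of the first term on the right of (\ref{sep}) is therefore
$$
-{\rm i}\,\{\hat D(t)\hat f'(st)-s\hat D'(t)\hat f(st)\}/(1+s^2).
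$$
Fix $t$ with $|t-\la|\le2K$, and let $s=(s_*\la+x)/t$ with $|x|\le1$.
The transform of $\phi^2$ is a constant multiple of $\exp(-t^2/4)$, so the expression in braces equals
$$
-c\epsilon\la^{-b}\exp(-x^2/4)\,\big\{x\hat D(t)/2+(s_*\la+x)\hat D'(t)/t\big\}.
$$
For complex numbers $z_1,z_2$ and $s_*\la\ge1$,
$$
\int_{-1}^1|xz_1+(s_*\la+x)z_2|^2dx=2s_*^2\la^2|z_2|^2+\tfrac23|z_1+z_2|^2\ge\tfrac13|z_1|^2 .
$$
Since $ds=dx/t$ and the design density is bounded below on $I$, Plancherel's identity gives
$$
\int(\dot h-\delta^N\dot p)^2\ge c\epsilon^2\la^{-2b-1}\int_{|t-\la|\le2K}|\hat D(t)|^2dt\ge c\epsilon^4\la^{-2a-2b-1}.
$$
For small $\epsilon$, this term dominates in (\ref{sep}).
Every $p_\xi$ is within a constant factor of the bounded density $\phi_s$, so
$$
\int s^2(\delta_\xi-\delta_{\xi'})^2\phi_s\ge c\la^{-2a-2b-1}\ge c\psi_m .
$$
This completes the proof.

\vspace{0.4cm}\noindent
{\bf A.7. Proof of Theorem \ref{thm:finite}.}\ \
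Let $s_1,\ldots,s_J$ be the distinct values of $S$, and put $\la=C_1(\log m)^{1/2}$.
For $\xi=\pm1$, define
\begin{align*}
g_\xi(v)&=\phi(v)+\epsilon\la^{-a}\phi(v-\xi)^2\cos\{\la(v-\xi)\},\\
f_\xi(e)&=\phi(e)+\epsilon\la^{-b}\sum_{l=1}^J\phi(e+\xi/s_l)^2\cos\{\la(s_le+\xi)\}.
\end{align*}
After the exponentially small moment corrections described in A.6, both models belong to $\cC_3(a,b)$.

Fix $S=s_k$.
The density of $v$ is a sum of Gaussian functions modulated at the frequencies $0$ and $\pm\la$.
The density of $s_ke$ is such a sum with the frequencies $0$ and $\pm\la s_l/s_k$.
Each envelope is bounded by a constant multiple of the corresponding unperturbed density.
By completing the square, the convolution of two terms with different frequencies is $O(\exp(-c\la^2))\phi_{s_k}(u)$.
The same bound, multiplied by $1+|u|$, holds when the integrand contains an extra factor $v$.

Apart from $\phi_{s_k}$, only the frequency pairs $(\la,\la)$ and $(-\la,-\la)$ remain.
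They contribute
$$
\varrho(u)=\tfrac12\epsilon^2\la^{-a-b}\cos(\la u)\int_{\mathbb R}\phi(v)^2\,s_k^{-1}\phi\Big(\frac{u-v}{s_k}\Big)^2dv
$$
to the density of $U$.
This does not depend on $\xi$, since the shift of $v$ by $\xi$ cancels the shift of $s_ke$ by $-\xi$.
Hence the KL divergence per cluster is $O(\exp(-c\la^2))$, which is $O(m^{-1})$ for large $C_1$.

In the numerator of $E[v|U=u,S=s_k]$, the same terms contribute $\xi\varrho(u)$ plus a function that is free of $\xi$.
On $|u|\le1$, both observable densities are bounded above and below.
The two best predictors are therefore at squared distance at least
$$
c\int_{-1}^1\varrho(u)^2du-O(\exp(-c\la^2))\ge c\la^{-2(a+b)} .
$$
The two-point bound stated in A.6 proves the theorem.

\vspace{0.4cm}\noindent
{\bf A.8. Proof of Proposition \ref{prop:valley}.}\ \
Put $D=4c_0+2$.
Choose smooth, compactly supported densities $k_0$ and $k_+$ of $(v,e)$, both vanishing for $|e|>2$ and satisfying $Ev=Ee=0$ and $Ee^2=1$, as follows.
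The density $k_0$ vanishes for $|v|\le2c_0+1$ and is positive on the set $\{2c_0+2\le|v|\le2D+2c_0,\ e=0\}$.
The density $k_+$ vanishes for $|v|\ge2D$.
For $|v|\le D$ it equals a function $\chi(e)$ with $\int_{\mathbb R}e\chi(e)de\ne0$.
Its moments are adjusted on $D<|v|<2D$.

Let $k_-(v,e)=k_+(v,-e)$, and consider the two densities $(1-m^{-1/2})k_0+m^{-1/2}k_\pm$.
For $|u|\le2c_0+2$, both $k_+$ and $k_-$ give $U$ the density $\int_{\mathbb R}\chi\,de$.
The observable densities thus differ only on $2c_0+2\le|u|\le2D+2c_0$.
There they are bounded below and differ by $O(m^{-1/2})$.
Their KL divergence and squared Hellinger distance are consequently $O(m^{-1})$.

On $|u|<1$, the density $k_0$ contributes nothing, so
$$
\delta=\pm\int_{\mathbb R}e\chi(e)de\Big/\int_{\mathbb R}\chi(e)de .
$$
The two models have the same observable density on this region, and its probability is at least $cm^{-1/2}$.
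The two-point bound stated in A.6 completes the proof.

\vspace{0.8cm}
\begin{center}{\bf References}\end{center}
\begingroup\small\parindent0pt\parskip3pt

Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory and applications. {\it Ann. Statist.} {\bf 46}, 3767--3804.

Battese, G. E., Harter, R. M. and Fuller, W. A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.} {\bf 83}, 28--36.

Chen, J., Deb, N. and Ignatiadis, N. (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James--Stein procedures to census data. {\it J. Amer. Statist. Assoc.} {\bf 74}, 269--277.

Gaillac, C. (2024). Predicting unobserved individual-level causal effects. Working paper, University of Oxford.

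Gaillac, C. and Gautier, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. {\it Bernoulli} {\bf 28}, 504--524.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Ann. Statist.} {\bf 29}, 1233--1263.

Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. {\it J. Funct. Anal.} {\bf 76}, 110--125.

Gouri\'eroux, C., Laurent, J.-P. and Scaillet, O. (2000). Sensitivity analysis of values at risk. {\it J. Empirical Finance} {\bf 7}, 225--245.

Hall, P. and Maiti, T. (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. {\it Ann. Statist.} {\bf 34}, 1733--1750.

Hoderlein, S. and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. {\it Econometrica} {\bf 75}, 1513--1518.

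Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. {\it J. Amer. Statist. Assoc.} {\bf 118}, 987--999.

Jiang, J. and Nguyen, T. (2012). Small area estimation via heteroscedastic nested-error regression. {\it Canad. J. Statist.} {\bf 40}, 588--603.

Jiang, W. (2020). On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means. {\it Electron. J. Statist.} {\bf 14}, 2272--2297.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Statist.} {\bf 37}, 1647--1684.

Kubokawa, T., Sugasawa, S., Ghosh, M. and Chaudhuri, S. (2016). Prediction in heteroscedastic nested error regression models with random dispersions. {\it Statist. Sinica} {\bf 26}, 465--492.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. {\it J. Multivariate Anal.} {\bf 65}, 139--165.

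Rao, J. N. K. and Molina, I. (2015). {\it Small Area Estimation}, 2nd ed. Wiley.

Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. {\it J. Roy. Statist. Soc. B} {\bf 87}, 1--32.

Sugasawa, S. and Kubokawa, T. (2017). Heteroscedastic nested error regression models with variance functions. {\it Statist. Sinica} {\bf 27}, 1101--1123. arXiv:1505.07369.

Torres, S. (2026). Tweedie calculus. arXiv:2604.14486.

Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

\endgroup
\end{document}
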